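# The Welfare Limit of Strategic Observational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study welfare in Migrow's (2023) model of two players who receive one signal each and then observe each other's binary actions forever. Signals are symmetric, posterior means increase in own signal, and the players share a discount factor $\delta$. The expected loss in the myopic equilibrium at least halves every period, so the equilibrium earns at least the share $1/(2-\delta)$ of complete-information welfare. This guarantee cannot be improved, even by a planner who dictates arbitrary strategies: there are signal structures under which no strategy profile exceeds it by more than an arbitrarily small amount. With normal signals, a planner does strictly better than the equilibrium for every $\delta\in(0,1)$.

## 1. Introduction

People who learn from each other's choices use one instrument for two purposes. A choice earns a payoff, and it tells others something about what the chooser knows. A person who attends only to her own payoff may therefore communicate badly, and it is natural to ask how much is lost in this way.

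Migrow (2023) provides a setting in which the question is precise. Two players each receive one private signal about a real-valued state. In every period they simultaneously choose between $-1$ and $+1$, earn the product of action and state, and observe the actions but not the payoffs. He shows that with symmetric signals, myopic play is an equilibrium at any discount factor and eventually finds the complete-information action. He gives no rate of learning, and he closes by asking whether a welfare-maximizing planner could do better.

We determine exactly what can be guaranteed in this setting. Throughout we keep Migrow's symmetry and monotonicity assumptions, and take an infinite horizon and a common discount factor $\delta\in(0,1)$.

Our first result is that the expected loss under myopic play falls by at least one half in every period. The equilibrium therefore earns at least the share $1/(2-\delta)$ of what the players would earn if both signals were public.

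Our main result is a matching impossibility. There are symmetric signal structures under which *no* strategy profile earns more than this share, up to an arbitrarily small error. The planner may know the signal structure, ignore incentives, treat the players differently, randomize, and use strategies that are not monotone. The worst case for the planner thus equals the worst case for the myopic equilibrium, at every discount factor.

Behind this result is a simple guessing game. Two players hold independent uniform numbers and repeatedly guess whose number is larger. Under myopic play they compare binary digits one at a time. Other strategies use the two actions in a period to carry different information, and can double the exponent of the error probability at a distant date. We prove that this never pays: the mistakes needed to communicate faster always cost at least as much as they save.

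Finally, we show that the statement has to be about guarantees. With normal signals the planner strictly improves on myopic play for every $\delta$. In no symmetric model, however, can she remove more than the fraction $\delta/2$ of the equilibrium loss.

**Related Literature.** The closest paper is Migrow (2023), from which we take the model and the description of myopic play. The process of reaching agreement goes back to Geanakoplos and Polemarchakis (1982). Aaronson (2005) bounds the number of messages needed for approximate agreement, uniformly over priors, and Frongillo, Neyman and Waggoner (2021) give conditions under which agreement implies accuracy. Messages in these papers carry no payoffs.

Our guessing game is closest to Vaishampayan (2017), who studies how two parties can find the smaller of two independent uniform numbers. He shows that exchanging digits minimizes the expected number of bits. In our problem a message is costly only when it is a wrong guess, so a bound on bits does not apply. We use two standard ideas from communication complexity (Yao, 1979): the inputs that produce a history form a rectangle, and it is informative to run a protocol on exchanged inputs. The ratio comparison in the proof of Theorem 1 is a form of the signed-ratio monotonicity of Quah and Strulovici (2012).

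A separate literature studies exponential learning rates when new signals arrive every period (Harel, Mossel, Strack and Tamuz, 2021; Huang, Strack and Tamuz, 2024; Liu, 2026; Rospuskova, 2026). Within it, Brandl (2025) proves a bound for arbitrary strategies, driven as ours is by the conflict between acting and informing. Smith, Sørensen and Tian (2021) study a planner when each agent acts once. Rosenberg, Solan and Vieille (2013) study equilibrium exchange of information between patient players who care about independent states. We know of no earlier sharp welfare bound for Migrow's model.

## 2. Model

Players $a$ and $b$ simultaneously choose actions in $\{-1,+1\}$ at dates $t=0,1,2,\dots$. The state $x\in\mathbb R$ has a continuous, positive density $f$ with $f(x)=f(-x)$ and $\mathbb E|x|<\infty$.

*Payoffs*: Action $z$ yields the stage payoff $zx$. Payoffs are not observed, and both players discount by $\delta\in(0,1)$.

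*Signals and information*: Before date 0, player $i$ observes a signal $s_i$. Given $x$, the signals are independent with a common positive density $g(s|x)$ that has mean $x$ and satisfies $g(s|x)=g(-s|-x)$. Let $E(s,S)$ be the posterior mean of $x$ for a player who has signal $s$ and knows that the other signal lies in $S$. Here $S$ is a singleton or a set of positive measure. We take these means to be finite and continuous in $s$, and impose Migrow's monotonicity condition:

[E.1] For every $S$, $E(s,S)$ is strictly increasing in $s$, positive for large $s$, and negative for very negative $s$.

A pair $(f,g)$ with all these properties is a *symmetric model*.

*Strategies and equilibrium*: A strategy maps a player's signal and the history of actions into an action. It may also depend on private or public random devices that are independent of the state and the signals. Under *myopic play*, each player maximizes her current expected payoff. Theorem 1 of Migrow (2023) states that myopic play is a perfect Bayesian equilibrium of every symmetric model. Our proofs do not use this fact.

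*Welfare*: Let $\pi=\mathbb E\big|\mathbb E[x\mid s_a,s_b]\big|$ be the expected stage payoff when both signals are public. A player's *loss* at date $t$ is $\pi$ minus her expected stage payoff at $t$. The *welfare share* of a strategy profile is the sum of the two expected discounted payoffs, divided by $2\pi/(1-\delta)$. The *planner* chooses any strategy profile, with no incentive constraints.

## 3. More on Losses and Myopic Play

### 3.1. Types

Call $u=s_a$ and $v=-s_b$ the players' *types*, and put
$$k(u,v)=\int x f(x)\,g(u|x)\,g(-v|x)\,dx .$$
This is the posterior mean of $x$ times the joint density of the types. Symmetry gives $k(u,v)=-k(v,u)$. Hence $k(v,v)=0$, and by [E.1] $k(u,v)$ has the sign of $u-v$.

The complete-information action is therefore $\operatorname{sign}(u-v)$, and we call the other action a *mistake*. A player's loss at a date is the integral of $2|k|$ over the type pairs at which she makes a mistake. For an interval $I$, let
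$$W(I)=\iint_{u,v\in I,\ u>v}k(u,v)\,du\,dv .$$
Then $\pi=2W(\mathbb R)$.

### 3.2. Bisection

For an interval $I$, let $m(I)$ be the unique solution of $\int_I k(m,v)\,dv=0$. It lies in the interior of $I$ and splits it into a lower part $I_-$ and an upper part $I_+$. Let $\mathcal P_0=\{\mathbb R\}$, and obtain $\mathcal P_{t+1}$ by splitting every interval of $\mathcal P_t$ in this way. The following restates Migrow's description of myopic play.

**Observation 1.** *Under myopic play, each player's loss at date $t$ is $L(t)=2\sum_{I\in\mathcal P_{t+1}}W(I)$.*

*Proof.* Suppose the history has revealed exactly that both types lie in $I\in\mathcal P_t$. Then $a$ plays $+1$ if $u>m(I)$, and by antisymmetry $b$ plays $+1$ if $v<m(I)$.

If the types lie in different parts of $I$, both players act correctly, now and forever. Otherwise they disagree and learn which part contains both types. In that event each player takes one fixed action on the part, and it is wrong for one of the two orderings of $u$ and $v$. ∎

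## 4. The Equilibrium Guarantee

**Theorem 1.** *In every symmetric model, $L(0)\le\pi/2$ and $L(t+1)\le L(t)/2$ for all $t$. Consequently:*

*(i) the welfare share of myopic play is at least $1/(2-\delta)$;*

*(ii) the discounted loss of any strategy profile is at least $1-\delta/2$ times that of myopic play.*

*Proof.* Fix an interval $I$, write $m=m(I)$, and let $C=\iint_{I_+\times I_-}k$. Since $W(I)=W(I_-)+W(I_+)+C$, the halving statements follow from
$$C\ge W(I_-)+W(I_+). \tag{1}$$

Let $c=\int_{I_+}k(u,m)\,du=\int_{I_-}k(m,v)\,dv$. Define probability measures $P(du)=k(u,m)\,du/c$ on $I_+$ and $Q(dv)=k(m,v)\,dv/c$ on $I_-$. Write $\bar P(u)$ for the $P$-mass above $u$ and $\underline Q(v)$ for the $Q$-mass below $v$. Define nonnegative functions $X$ on $I_+$ and $Y$ on $I_-$ by
$$\int_{u'\in I,\,u'>u}k(u',u)\,du'=\frac{X(u)\,k(u,m)\,\bar P(u)}{c},\qquad \int_{v'\in I,\,v'<v}k(v,v')\,dv'=\frac{Y(v)\,k(m,v)\,\underline Q(v)}{c}.$$
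Then $W(I_+)=\int X\bar P\,dP$ and $W(I_-)=\int Y\underline Q\,dQ$.

**Step 1.** *For almost every $(u,v)\in I_+\times I_-$,*
$$k(u,v)\ge \max\{X(u),Y(v)\}\;k(u,m)\,k(m,v)/c^2 .$$

Fix $u$ and put $\lambda=X(u)k(u,m)/c^2$. By the definition of $X$, we have $k(u',u)\ge\lambda k(u',m)$ on a positive-measure set $S_+$ of types $u'>u$.

Suppose that $k(u,v)<\lambda k(m,v)$ on a positive-measure set $S_-\subset I_-$. Shrink one of the two sets until $\int_{S_+}k(u',m)\,du'=\int_{S_-}k(m,v)\,dv>0$. For $S=S_-\cup S_+$ we then have $\int_S k(m,\cdot)=0$ and $\int_S k(u,\cdot)<0$. Since $u>m$, this contradicts [E.1]. The bound with $Y$ is the mirror image, obtained by applying [E.1] to the types $v<m$.

**Step 2.** *Inequality (1) holds.*

Let $p(\lambda)=P(X>\lambda)$ and $q(\lambda)=Q(Y>\lambda)$. By Step 1,
$$C\ge\iint\max\{X,Y\}\,dP\,dQ=\int_0^\infty(p+q-pq)\,d\lambda .$$
Under $P$, the variable $\bar P$ is uniform on $[0,1]$. Its integral over a set of mass $p$ is therefore at most $p-p^2/2$. Hence $W(I_+)\le\int(p-p^2/2)\,d\lambda$, and likewise $W(I_-)\le\int(q-q^2/2)\,d\lambda$. Since $pq\le(p^2+q^2)/2$, we obtain (1).

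For (i), the share is at least $(1-\delta)\sum_t\delta^t(1-2^{-t-1})=1/(2-\delta)$. For (ii), each player's discounted myopic loss is at most $L(0)/(1-\delta/2)$. Under any profile she loses at least $L(0)$ at date 0, when she knows only her own signal. ∎

## 5. The Planner

**Definition 1.** In the *rank game*, $u$ and $v$ are independent and uniform on $[0,1]$. Timing and strategies are as above, the correct action is $\operatorname{sign}(u-v)$, and every mistake costs one.

Under myopic play in this game, the intervals of $\mathcal P_t$ are dyadic. The two players together make $2^{-t-1}$ expected mistakes at date $t$, for a discounted total of $1/(2-\delta)$.

**Proposition 1.** *For every $\delta\in(0,1)$ and every strategy profile in the rank game, the expected discounted number of mistakes by the two players is at least $1/(2-\delta)$.*

The proof is in the Appendix. It follows the types that would produce a given history in either player's role. Myopic play splits these types into two groups each period, whereas other strategies can split them into three or four. The extra groups are only half separated from the others: in one of the two roles, their members remain pooled with the rest and continue to cause mistakes. The proof shows that these mistakes, together with any cost of ending the pooling, offset the gain from the finer split.

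**Theorem 2.** *For every $\eta>0$ there is a symmetric model in which, for every $\delta\in(0,1)$, every strategy profile has welfare share at most $1/(2-\delta)+\eta$.*

*Proof.* We construct symmetric models that approximate the rank game. It is convenient to write signals as $s=\operatorname{artanh}w$ with $w\in(-1,1)$. Fix $\eta'>0$.

**Step 1.** *There are positive even polynomial densities $p_0,\dots,p_N$ on $[-1,1]$, and odd polynomials $q_0,\dots,q_N$ that are strictly increasing there, such that*
$$\tilde T(w,w')=\sum_j\big[q_j(w)p_j(w')+p_j(w)q_j(w')\big]$$
*satisfies $\partial_w\tilde T>0$ on $[-1,1]^2$ and is within $\eta'$ of $\operatorname{sign}(w+w')$ in $L^1$.*

Take an odd polynomial $T$ with $T'>0$ on $[-2,2]$ such that $T(w+w')$ is within $\eta'/2$ of $\operatorname{sign}(w+w')$ in $L^1$. A normalized primitive of a high power of $1-z^2/5$ will do. Define the polynomial $\vartheta$ by $\vartheta(w,c^2)=[T(w+c)+T(w-c)]/2$. It is odd and strictly increasing in $w$, and
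$$T(w+w')=\vartheta(w,w'^2)+\vartheta(w',w^2).$$

Let $B_{j,N}$ be the Bernstein basis polynomials on $[0,1]$. Bernstein approximations of a polynomial converge in $C^1$, so $\sum_j\vartheta(w,j/N)\,[B_{j,N}(y)+N^{-2}]\to\vartheta(w,y)$ in $C^1$. For large $N$, let $p_j(w)$ be $B_{j,N}(w^2)+N^{-2}$ normalized to a density, and let $q_j$ be the corresponding multiple of $\vartheta(\cdot,j/N)$.

**Step 2.** *Construction of the model.*

Put $\mu_j=\int q_j(w)\operatorname{artanh}w\,dw>0$. Choose disjoint nondegenerate compact intervals $I_j\subset(0,\infty)$, so close to zero that
$$\gamma_x=p_j+x\,q_j/\mu_j$$
is positive on $[-1,1]$ for $x\in I_j$. For all other $x\ge0$, let $\gamma_x(w)$ be the density proportional to $e^{\lambda(x)w}$, where $\lambda(x)$ is chosen so that $\operatorname{artanh}w$ has mean $x$. Set $\gamma_{-x}(w)=\gamma_x(-w)$, and let $w$ have density $\gamma_x$ given $x$. The signal $s$ then has a positive, symmetric density with mean $x$.

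For small $\zeta>0$, take the prior $f=(1-\zeta-\zeta^2)f_0+\zeta f_1+\zeta^2f_2$. The three components are even, continuous densities with the following properties:

- $f_0$ is supported in $[-\zeta^2,\zeta^2]$.
- $f_1$ is supported in $\pm\bigcup_jI_j$, and $\int_{I_j}x^2f_1\,dx=c\mu_j$ for some $c>0$ independent of $j$.
- $f_2$ is positive and decays so fast that $\int(1+|x|)\|\gamma_x\|_{C^1}^2f_2\,dx<\infty$.

As $\zeta\to0$, with errors measured in $C^1([-1,1]^2)$,
$$D(w,w'):=\int f\,\gamma_x(w)\gamma_x(w')\,dx=\tfrac14+O(\zeta),\qquad K(w,w'):=\int xf\,\gamma_x(w)\gamma_x(w')\,dx=2c\zeta\,\tilde T+O(\zeta^2).$$

The posterior mean given $w$ and $w'\in S$ is $\int_SK/\int_SD$. Its derivative in $w$ has the sign of
$$\int_S\partial_wK\int_SD-\int_SK\int_S\partial_wD\;\ge\;|S|^2\big(c'\zeta-O(\zeta^2)\big),$$
where $c'>0$ and the error term do not depend on $S$. For small $\zeta$ this is positive, and the same computation covers singletons. Since $K(w,-w)=0$ and $\partial_wK>0$, we also have $K(-1,w')<0<K(1,w')$ for $|w'|<1$. So [E.1] holds.

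**Step 3.** *The bound.*

Relabel types as $u=(1+w_a)/2$ and $v=(1-w_b)/2$. For small $\zeta$, the kernel in these coordinates satisfies $\iint\big|\,|k|/\bar c-1\big|\le\eta'$ for a constant $\bar c>0$. Hence $\pi\le\bar c(1+\eta')$.

Any strategy profile is also a profile in the rank game, and at most two mistakes occur at each date. By Proposition 1, the total discounted loss is at least $2\bar c\,[1/(2-\delta)-2\eta'/(1-\delta)]$. The welfare share is therefore at most $1/(2-\delta)+3\eta'$. Take $\eta'=\eta/3$. ∎

Together, Theorems 1 and 2 give, for every $\delta\in(0,1)$,
$$\inf_{\text{symmetric models}}(\text{myopic share})\;=\;\inf_{\text{symmetric models}}\ \sup_{\text{profiles}}\,(\text{share})\;=\;\frac1{2-\delta}.$$

The halving in Theorem 1 is also sharp at every date. In the models of Theorem 2, the nonnegative terms $\delta^t(2^{-t-1}-L(t)/\pi)$ sum to at most $\eta/(1-\delta)$. Each of them therefore vanishes as $\eta\to0$.

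### An Example That Illustrates Proposition 1

The proposition cannot be proved one date at a time. Fix $T$. During the first $T$ periods, let $a$ use her actions to send her first $T$ binary digits, while $b$ sends her own digits $T+1,\dots,2T$. Each player can now compare one block of digits, and two more periods suffice to announce both comparisons.

From date $T+2$ on, mistakes occur only if the first $2T$ digits coincide, which has probability $4^{-T}$. Myopic play at that date still errs with probability of order $2^{-T}$. Proposition 1 says that no scheme of this or any other kind recovers the cost of its early mistakes, however patient the players are.

## 6. Normal Signals

In a particular model, the planner may well gain.

**Proposition 2.** *Let $x$ be normal with mean zero, and let the signals equal $x$ plus independent centered normal noises of equal variance. For every $\delta\in(0,1)$, some profile of threshold strategies gives both players a strictly higher expected payoff than myopic play.*

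*Proof.* Take $I\in\mathcal P_t$ and $m=m(I)$. Let $I_-^j$ and $I_+^j$ be the intervals of $\mathcal P_{t+1+j}$ adjacent to $m$ from below and from above. Put
$$a_j=\int_{I_-^j}k(m,v)\,dv,\qquad b_j=\int_{I_+^j}k(u,m)\,du .$$
All of these numbers are at most $a_0=b_0$.

Raise this one threshold from $m$ to $m+\eta$ for both players, and leave the others unchanged. Once their types are separated, the players still take the correct action forever. The formula of Observation 1 applies to the new partitions. By dominated convergence, each player's discounted loss changes by
$$2\delta^t\eta\sum_j\delta^j(a_j-b_j)+o(\eta).$$
It suffices to find an $I$ for which the sum is negative.

Let $I=(c,\infty)$ be the top interval of $\mathcal P_t$. As $t\to\infty$ we have $c\to\infty$, because a finite limit would be its own interior threshold. The kernel is proportional to $(u-v)\exp(-A(u^2+v^2)/2-Buv)$, with $A,B>0$.

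Substitute $u=c+u'/((A+B)c)$, and likewise for $v$. The kernel becomes proportional to $(u'-v')e^{-u'-v'}r_c(u',v')$. On the positive quadrant, $r_c\le1$ is decreasing in each argument and tends to 1 locally uniformly. Each rescaled threshold is thus the mean of an interval under a weight $e^{-v'}r_c$, and is at most the interval's lower endpoint plus one. By induction and dominated convergence, each threshold converges to the corresponding mean under the weight $e^{-v'}$.

In the limit $m=1$, $I_-^j=(1-\lambda_j,1)$ and $I_+^j=(1,1+\mu_j)$, where
$$\lambda_0=\mu_1=1,\qquad\lambda_{j+1}=\frac{\lambda_j}{1-e^{-\lambda_j}}-1,\qquad\mu_{j+1}=1-\frac{\mu_j}{e^{\mu_j}-1}.$$
Up to a common positive factor, $a_j=1-(1-\lambda_j)e^{\lambda_j}$ and $b_j=1-(1+\mu_j)e^{-\mu_j}$. To four decimals,
$$(a_1,a_2,a_3)=(0.2519,\ 0.0631,\ 0.0158),\qquad(b_1,b_2,b_3)=(0.2642,\ 0.0664,\ 0.0166).$$

Since $\lambda_1<0.6$, for $j\ge1$ we have $\lambda_{j+1}\le\lambda_j/2+\lambda_j^2/12\le0.55\lambda_j$. The function $(1-(1-\lambda)e^\lambda)/\lambda^2$ is increasing, so $a_{j+1}\le a_j/3$. It follows that $\sum_{j\ge4}a_j<0.008$, while $b_1-a_1>0.012$. The limiting sum is therefore below $-0.004\,\delta$. By dominated convergence, the sum is negative for large $t$. ∎

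## 7. Conclusions

In Migrow's symmetric model, the myopic equilibrium guarantees the share $1/(2-\delta)$ of complete-information welfare, and no strategies guarantee more. The worst-case loss is thus due entirely to communicating through binary, payoff-relevant actions. A planner can gain in a particular model, and does so with normal signals, but she removes at most the fraction $\delta/2$ of the loss.

Two questions remain open. We have not shown that the fraction $\delta/2$ is sharp. Nor do we know whether the planner's optimum in every symmetric model is a bisection with suitably shifted thresholds.

## Appendix

**Proof of Proposition 1.** By conditioning on the random devices, we may assume that strategies are pure. Say that $a$ sends bit 1 when she plays $+1$, and that $b$ sends bit 1 when she plays $-1$. Otherwise they send bit 0. Equal bits mean opposite actions, and hence exactly one mistake.

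*Residents and visitors.* For a history $h$ of length $|h|$, let $A_h$ be the set of types that, in the role of $a$, would send the bits recorded for $a$ in $h$. Define $B_h$ in the same way for $b$. Play reaches $h$ exactly when $(u,v)\in A_h\times B_h$.

The types in $O_h=A_h\cap B_h$ are the *residents* of $h$. For each $t$, the sets $O_h$ with $|h|=t$ partition $[0,1]$. A resident's *label* at $h$ is the pair of bits she would send next, as $a$ and as $b$. Her *level* is the sum of these two bits. Let $l,m,n,r$ be the masses of residents with labels $00,10,01,11$, and let $o=l+m+n+r$.

The types in $A_h\setminus O_h$ and $B_h\setminus O_h$ are *$a$-visitors* and *$b$-visitors*. A visitor's *departure* is the last subhistory of $h$ at which she was a resident. There, all residents of $h$ had the same label, and hers differed from it in exactly one bit. She is an *upper* visitor if her level was higher than theirs, and a *lower* visitor otherwise.

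An upper visitor *conforms* at a date if she sends 1 in her own role, and a lower visitor conforms if she sends 0. A visitor is *active* at $h$ if she has conformed at all dates strictly between her departure and $|h|$.

Among the active visitors who also conform at $h$, let $\alpha,\beta$ be the masses of upper $a$- and $b$-visitors. Let $\alpha',\beta'$ be the masses of lower $a$- and $b$-visitors. Let $q$ be the total mass of active visitors who do not conform at $h$. Put
$$V=\alpha(r+n)+\beta(r+m)+\alpha'(l+m)+\beta'(l+n)+\alpha\beta+\alpha'\beta',$$
$$c_h=l^2+r^2+(m+n)^2+(m+n)(l+r)+V+oq .$$

**Claim 1.** *The expected discounted number of mistakes is at least $\sum_h\delta^{|h|}c_h$.*

*Proof.* We count mistakes on disjoint classes of pairs in $A_h\times B_h$.

First take two residents $y>y'$. The inputs $(y,y')$ and $(y',y)$ together produce $2-(\text{level of }y-\text{level of }y')$ mistakes at $h$. Count two mistakes for equal levels and one for adjacent levels. This gives the first four terms of $c_h$. If the levels are adjacent but in the wrong order, there are in fact three mistakes. We then hold one uncounted mistake *in reserve* for each of the two ordered pairs.

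Next, $V$ is a mass of pairs who send equal bits. They consist of a conforming active visitor and a resident, or of two conforming active visitors of the same direction.

Finally, take an active visitor who does not conform, and a resident in the other role. Suppose they make no mistake. Then their bits differ, and the player sending 1 has the higher type. So an upper visitor is below the resident, or a lower visitor is above her. In either case their levels at the visitor's departure were adjacent and in the wrong order. We use the reserve of this ordered pair, which comes from an earlier date and so has a larger discount weight.

No reserve is used twice. Along the play of an ordered pair, a type who ceases to be a resident never becomes one again, and she fails to conform while active at most once. This gives the term $oq$. ∎

The *state* of a history lists its resident mass, followed by the masses of its active upper $a$-, upper $b$-, lower $a$- and lower $b$-visitors. The four successors of $h$ have states
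$$\begin{aligned}11&:(r;\alpha,\beta,m,n),&\qquad 10&:(m;\alpha+r,0,0,\beta'+l),\\ 00&:(l;n,m,\alpha',\beta'),&\qquad 01&:(n;0,\beta+r,\alpha'+l,0).\end{aligned}\tag{2}$$

*A potential function.* Put $\varepsilon=1-\delta$, $\rho=(1-\delta)/(1+\delta)$ and $\kappa=\delta/\rho$. We will use
$$\varepsilon(1+1/\rho)=2,\qquad 2\rho/\varepsilon=1+\rho,\qquad 2-\delta=1+\rho+\delta\rho,\qquad \delta+\rho\le1 .$$
Writing $z_+=\max\{z,0\}$, define for nonnegative arguments
$$\varphi(o,H)=\frac12\int_0^H\big[(o-z)_++(o-z/\rho)_+\big]dz,\qquad \psi(o,\theta)=\frac{o^2-(o-\rho\theta)_+^2}{\varepsilon}.$$
Both functions are nondecreasing in each argument. Moreover,
$$\partial_H\varphi\le o,\qquad\partial_o\varphi\le H,\qquad\partial_o\psi=\min\{2o/\varepsilon,(1+\rho)\theta\},\qquad\partial_\theta\psi\le(1+\rho)o. \tag{3}$$

Let $G(o;H_1,H_2,H_3,H_4)=\sum_i\varphi(o,H_i)$. Let $F(o;\alpha,\beta,\alpha',\beta')$ be the largest of the numbers
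$$\psi(o,\theta)+G\big((o-\rho\theta)_+;\alpha-\theta,\beta,\alpha',\beta'-\theta\big),\qquad0\le\theta\le\min\{\alpha,\beta'\}, \tag{4}$$
$$\psi(o,\theta)+G\big((o-\rho\theta)_+;\alpha,\beta-\theta,\alpha'-\theta,\beta'\big),\qquad0\le\theta\le\min\{\beta,\alpha'\}. \tag{5}$$
Then $G\le F\le(2+1/\varepsilon)o^2$.

Lowering one visitor mass by $\eta$ lowers $F$ by at most $(2-\delta)o\eta$. To see this, keep the maximizing $\theta$ as long as it is feasible, and then lower it along with the mass. By (3), the first stage costs at most $o$ per unit. In the second stage the $G$ term does not fall, and $\psi$ falls by at most $(1+\rho)o\le(2-\delta)o$ per unit.

Claim 2 bounds the decline of the potential for two groups of visitors with the same direction.

**Claim 2.** *Let $o_1\ge o_2\ge s\ge0$. Put $e_i=o_i-2s$, $\tau=\rho s$, $z_i=(e_i-\tau)_+$, and*
$$\Gamma_i(H)=\varphi(o_i,H)-\delta\varphi(s,H)-(2-\delta)sH .$$
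*Then for all $H_1,H_2\ge0$,*
$$\Gamma_1(H_1)+\Gamma_2(H_2)-H_1H_2\le\frac{e_1^2}{2}-\frac\delta4\,(z_1^2-\chi),\qquad\text{where }\chi=\min\{z_2^2,\ 2\tau z_2+\rho z_2^2\}.$$

*Proof.* We have $2\Gamma_i'(z)=B_i(z)+B_i(z/\rho)$, where
$$B_i(z)=\begin{cases}e_i-\varepsilon z-\delta(z-s)_+,& z\le o_i,\\ -(2-\delta)s,& z\ge o_i.\end{cases}$$
So $\Gamma_i'$ is nonincreasing, and it is nonpositive for $z\ge o_i$. We may therefore assume $H_i\le o_i$.

Let $z\le o_i$. If $z/\rho\le o_i$, the bound $B_i(z)\le e_i-\varepsilon z$ gives $2\Gamma_i'(z)\le2(e_i-z)-\kappa(z-\tau)_+$. If $z/\rho>o_i$, the bound $B_i(z)\le e_i+\delta s-z$ gives $2\Gamma_i'(z)\le e_i-z$. In both cases,
$$2\Gamma_i'(z)\le(e_i-z)+\big(e_i-z-\kappa(z-\tau)_+\big)_+ .$$
Integrating, there is $X_i\in[0,H_i]$ with
$$2\Gamma_i(H_i)\le\big[e_iH_i-H_i^2/2\big]+\big[e_iX_i-X_i^2/2-\kappa(X_i-\tau)_+^2/2\big].$$

Add the two inequalities, and use $2H_1H_2\ge H_1H_2+X_1X_2$ and $e_2\le e_1$. The left side of the claim is then at most $e_1^2/2-Q/4$, where
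$$Q=(e_1-X_1-X_2)^2+2(e_1-e_2)X_2+\kappa(X_1-\tau)_+^2+\kappa(X_2-\tau)_+^2 .$$

We must show $Q\ge\delta(z_1^2-\chi)$. This is clear if $z_1=0$. Otherwise put $\xi=X_1-\tau$ and $\Delta=z_1-z_2\le e_1-e_2$, so that
$$Q\ge(z_1-\xi-X_2)^2+2\Delta X_2+\kappa\xi_+^2+\kappa(X_2-\tau)_+^2. \tag{6}$$
We prove one bound for each term of the minimum defining $\chi$.

For the first, drop the last term of (6) and minimize over $X_2\ge0$. This gives
$$Q\ge(z_1-\xi)^2-(z_2-\xi)_+^2+\kappa\xi_+^2 .$$
If $\xi\ge z_2$, the right side is at least $z_1^2\kappa/(1+\kappa)\ge\delta z_1^2$. If $\xi\le z_2$, then $\xi_+\le z_2$, and
$$Q-\delta(z_1^2-z_2^2)\ \ge\ \varepsilon\Delta^2-2\delta\Delta\xi_++\kappa\xi_+^2\ \ge\ (\varepsilon-\delta\rho)\Delta^2\ \ge\ 0 .$$

For the second, bound the three squares in (6) from below. Use $z^2\ge2\lambda z-\lambda^2$ for the first square, and $\kappa z_+^2\ge2\lambda z-\lambda^2/\kappa$ (valid for $\lambda\ge0$) for the other two. Take $\lambda=\delta z_1,\ \delta z_1,\ \delta z_2$, respectively. The resulting coefficient of $X_2$ is $2\varepsilon\Delta\ge0$, so
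$$Q\ge\delta(2-\delta-\rho)z_1^2-2\delta\tau z_2-\delta\rho z_2^2\ge\delta\,(z_1^2-2\tau z_2-\rho z_2^2).\qquad∎$$

Now put $d=|r-l|$ and $\ell=\min\{l,r\}$, and define
$$\Omega=d^2+m^2+n^2+2\varepsilon mn-\delta(m+n)(l+r)+(2-\delta)V .$$
Expanding the squares shows that
$$\Omega=(2-\delta)(c_h-oq)+\delta(l^2+m^2+n^2+r^2)-o^2. \tag{7}$$
For $\mu\ge0$, let $R(\mu)=\psi(\mu,\ell)+\varphi\big((\mu-\rho\ell)_+,d\big)$.

**Claim 3.** *For all nonnegative $l,m,n,r,\alpha,\beta,\alpha',\beta'$, with $o=l+m+n+r$,*
$$\Omega+\delta\big[G(r;\alpha,\beta,m,n)+G(l;n,m,\alpha',\beta')+R(m)+R(n)\big]\ge G(o;\alpha,\beta,\alpha',\beta').$$

*Proof.* The statement is invariant under the exchange $(m,\alpha,\alpha')\leftrightarrow(n,\beta,\beta')$. It is also invariant under $(l,\alpha,\beta)\leftrightarrow(r,\beta',\alpha')$. So assume $m\ge n$ and $r\ge l$.

By (3), $\varphi(o,H)\le\varphi(o-n,H)+nH$, and likewise with $m$ in place of $n$. Apply Claim 2 twice, both times with $o_1=o-n$ and $o_2=o-m$:

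- with $s=r$ and $(H_1,H_2)=(\alpha,\beta)$, where $e_1=m-d$ and $e_2=n-d$;
- with $s=l$ and $(H_1,H_2)=(\beta',\alpha')$, where $e_1=m+d$ and $e_2=n+d$.

The two terms $e_1^2/2$ sum to $m^2+d^2$. Define
$$Z(\mu)=(\mu+d-\rho l)_+^2+(\mu-d-\rho r)_+^2,\qquad D(\mu)=\mu(l+r)-\varphi(l,\mu)-\varphi(r,\mu)-R(\mu).$$
The two terms $z_1^2$ sum to $Z(m)$, and the two terms $z_2^2$ sum to $Z(n)$. Let $\bar\chi\le Z(n)$ be the sum of the two terms $\chi$. Dropping $2\varepsilon mn$, it remains to prove
$$4n^2/\delta+Z(m)-\bar\chi\ \ge\ 4D(m)+4D(n). \tag{8}$$

We first bound $D$. Note that
$$s-\partial_H\varphi(s,z)=\tfrac12\big[\min\{s,z\}+\min\{s,z/\rho\}\big]\le\min\{z/\varepsilon,(s+z)/2\}.$$
By (3), the derivative of $z(l+r)-\varphi(l,z)-\varphi(r,z)-\psi(z,l)$ is therefore nonpositive for $z\le\rho l$. For $z>\rho l$ it is at most $z-\rho l+d/2$. Hence $D(\mu)\le0$ for $\mu\le\rho l$.

For $\mu=\rho l+y$ with $y>0$, we obtain $D(\mu)\le y^2/2+yd/2-\varphi(y,d)$. The function $J(H)=\int_0^H(y-z)_+dz$ is nondecreasing and concave, with $J(0)=0$. So
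$$2\varphi(y,d)=J(d)+\rho J(d/\rho)\ge(1+\rho)J(d)\ge J\big((1+\rho)d\big)=\tfrac12\big[y^2-(y-(1+\rho)d)_+^2\big].$$
This yields
$$4D(\mu)\le Z(\mu)-d^2\qquad\text{for }\mu>\rho l .$$

We can now check (8) in three cases.

Case 1: $m\le\rho l$. Then $D(m),D(n)\le0$ and $\bar\chi\le Z(n)\le Z(m)$.

Case 2: $n\le\rho l<m$. Then $D(n)\le0$, $\bar\chi\le Z(n)\le d^2$, and $4D(m)\le Z(m)-d^2$.

Case 3: $\rho l<n$. It suffices to show $4n^2/\delta+2d^2\ge Z(n)+\bar\chi$. In each application of Claim 2,
$$z_2^2+\chi\le(1+\rho)z_2^2+2\tau z_2\le(1+\rho)(e_2)_+^2 .$$
Therefore
$$Z(n)+\bar\chi\le\frac{2}{1+\delta}\big[(n+d)^2+(n-d)_+^2\big].$$
If $d\ge n$, use the Cauchy–Schwarz inequality $(n+d)^2\le(2+\delta)(n^2/\delta+d^2/2)$, together with $2(2+\delta)\le4(1+\delta)$. If $d\le n$, the right side equals $4(n^2+d^2)/(1+\delta)$. It falls short of $4n^2/\delta+2d^2$ by $(4n^2/\delta-2\varepsilon d^2)/(1+\delta)\ge0$. ∎

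**Claim 4.** *Let $\Sigma$ be the sum of $F$ over the four states in (2). Then $\Omega+\delta\Sigma\ge F(o;\alpha,\beta,\alpha',\beta')$.*

*Proof.* By the first symmetry in Claim 3, it suffices to bound each number in (4). Fix $\theta$ and put $\tilde m=(m-\rho\theta)_+$. Apply Claim 3 with $\tilde m,\ \alpha-\theta,\ \beta'-\theta$ in place of $m,\ \alpha,\ \beta'$, and write $\tilde\Omega$ for the resulting value of $\Omega$. Since $l+\tilde m+n+r\ge(o-\rho\theta)_+$, the right side of that inequality is at least the $G$ term in (4).

We compare its left side with $\Omega+\delta\Sigma$. In states $11$ and $00$, $F$ is at least the corresponding $G$ term. In state $01$, taking the parameter $\ell$ in (5) gives $F\ge R(n)$. In state $10$, taking the parameter $\theta+\ell$ in (4) gives
$$F\ge\psi(m,\theta+\ell)+\varphi\big((\tilde m-\rho\ell)_+,d\big)=\psi(m,\theta)+R(\tilde m).$$

Since $m^2-\tilde m^2=\varepsilon\psi(m,\theta)$ and $m-\tilde m\le\rho\theta$, we also have
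$$\Omega-\tilde\Omega\ \ge\ \varepsilon\psi(m,\theta)-\delta\rho\theta(l+r)+(2-\delta)\theta(l+r+2n)\ \ge\ \varepsilon\psi(m,\theta)+(1+\rho)\theta(o-m).$$
So $\Omega+\delta\Sigma$ exceeds the $G$ term in (4) by at least $\psi(m,\theta)+(1+\rho)\theta(o-m)$. By (3), this is at least $\psi(o,\theta)$. ∎

To finish, let $\Phi(h)=o^2+F(\text{state of }h)$. The state of $h$ counts all active visitors, including the mass $q$ who do not conform. Removing these lowers $F$ by at most $(2-\delta)oq$. Claim 4 and (7) therefore give
$$(2-\delta)c_h+\delta\sum_{h'\text{ successor of }h}\Phi(h')\ \ge\ \Phi(h).$$

Multiply by $\delta^{|h|}$ and sum over the histories with $|h|<t$. The null history has $\Phi=1$. Resident masses at date $t$ sum to one, so $\sum_{|h|=t}\Phi(h)\le3+1/\varepsilon$. Letting $t\to\infty$ gives $(2-\delta)\sum_h\delta^{|h|}c_h\ge1$. Claim 1 completes the proof. ∎
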